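# A Short Proof of the Brito–Pearl Condition for Identification in Recursive SEM

Claude

*Autonomous unpublished manuscript*

## Abstract

Brito and Pearl's main theorem states that a recursive linear Structural Equation Model (SEM) is identified if its variables have auxiliary sets whose dependence graph is acyclic. A four-variable example shows that this is false when the dependence graph is drawn exactly as they describe it. We correct the graph and give a short proof of the resulting theorem, both for their algebraic definition of auxiliary sets and for their G criterion. The result includes the form of the theorem given later by Foygel, Draisma and Drton. The proof compares the error terms of two parameterizations directly. It replaces the usual study of cancellations among systems of paths by a leading-coefficient computation and a cofactor expansion.

## 1 Introduction

A linear SEM writes each observed variable as a combination of its direct causes plus an error term [1]. The model is identified when the covariances of the observed variables determine its parameters.

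Consider the instrumental variable model

$$T=e_T,\qquad X=aT+e_X,\qquad Y=bX+e_Y,$$

in which only $e_X$ and $e_Y$ may be correlated. Suppose that a second value $b'$ explains the same covariances, with error term $e'_Y=Y-b'X$. Both $e_Y$ and $e'_Y$ are uncorrelated with $e_T$, hence so is their difference $(b-b')X$. If $Cov(e_T,X)\neq0$, it follows that $b'=b$. This paper shows that the general condition of Brito and Pearl [3] needs little more than this argument.

### 1.1 Related Work

Brito and Pearl [3] attach to each variable a linear system taken from Wright's decomposition of correlations. They show that it is nonsingular by finding a term of its determinant that no other family of paths can cancel, and then examine its coefficients case by case. Their paper sketches these steps and refers to [2] for details.

The simplest complete route known to us is that of Foygel, Draisma and Drton [6]. They restate the theorem with an additional requirement on the paths (their Theorem 4). They prove the more general half-trek criterion (their Theorem 1), and show in a supplement that it covers the restated condition (their Theorem 5). Their proof also expands a determinant over systems of paths. It needs a separate combinatorial lemma, saying that a shortest system is the only one with its monomial. The extension in [9] relies on the same lemma.

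Several of our ingredients are known. From [6] we take the elimination of the error covariances, and the passage from general paths to half-treks. Comparing two parameterizations through their error terms is classical [5]. So is the use of errors as instruments [7], which appears in graphical form in [4, 6, 8]. Deleting all edges outside a family of disjoint paths is a standard way to bound a generic rank.

### 1.2 Overview of Results

Read literally, Theorem 3 of [3] cannot be proved: Section 3.1 gives a counterexample. This concerns the statement printed in [3], and we make no claim about the formulation in [2]. Our Theorem 1 is the corrected statement. Corollary 1 recovers Theorem 2 of [3] and the version stated in [6].

The simplification comes from using only error terms as instruments, including errors that have not yet been identified. Earlier proofs work with a matrix that can be computed from the data at each stage. A uniqueness proof does not need that property, so we can use a matrix whose rank is much easier to find.

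No result of [3] or [6] is used. Wright's rule enters the proof once, to interpret the algebraic definition of an auxiliary set. The proof for the G criterion does not need it.

## 2 Background

### 2.1 Structural Equation Models and Identification

A recursive model $M$ consists of equations

$$Y=\sum_{X\in Pa(Y)}c_{YX}X+e_Y,$$

where, in some fixed ordering of the variables, the *parents* $Pa(Y)$ precede $Y$. The ordering by depth used in [3] is one possible choice. The model also requires certain off-diagonal entries of the error covariance matrix $\Psi=[\psi_{XY}]$ to vanish. A *parameterization* $\pi$ gives values to the coefficients $c_{YX}$ and to the remaining entries of $\Psi$. With $C=[c_{YX}]$, the variables have covariance matrix

$$\Sigma(\pi)=(I-C)^{-1}\,\Psi\,(I-C)^{-T}.$$

**Definition 1 (Identification)** *$M$ is identified if, for almost every $\pi$, the only $\pi'$ with $\Sigma(\pi')=\Sigma(\pi)$ is $\pi$ itself.*

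We regard the variables as a basis of a real vector space, and $Cov$ as the bilinear form with matrix $\Sigma(\pi)$. Then $e_Y$ is the vector $Y-\sum_X c_{YX}X$, and $Cov(e_X,e_Y)=\psi_{XY}$.

### 2.2 Graphical Representation

The diagram of $M$ has an edge $X\to Y$ for each parent $X$ of $Y$, and an edge $X\leftrightarrow Y$ for each off-diagonal parameter $\psi_{XY}$. In the second case $X$ and $Y$ are *siblings*. We write $S(Y)$ for the set of siblings that precede $Y$, and call the others *later* siblings. The set $Inc(Y)$ consists of the edges $X\to Y$ with $X\in Pa(Y)$ and the edges $V\leftrightarrow Y$ with $V\in S(Y)$.

Paths do not repeat variables. The part of a path $p$ between $U$ and $V$ is written $p[U..V]$. It *points to* $U$ if it has an edge with an arrowhead at $U$. A path is *unblocked* if no two of its arrowheads meet at a variable.

A *chain* is a path $U\to\cdots\to V$. If it has at least one edge, $U$ is an *ancestor* of $V$ and $V$ is a *descendant* of $U$. The *depth* of $V$ is the greatest length of a chain ending at $V$. Since $(I-C)^{-1}=I+C+C^2+\cdots$, we have

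$$X=\sum_W \tau_{XW}\,e_W, \tag{1}$$

where $\tau_{XW}$ is the sum, over the chains from $W$ to $X$, of the products of their coefficients. Only $X$ and its ancestors contribute.

### 2.3 Wright's Equations and Auxiliary Sets

Wright's rule [10] applies to a recursive model whose variables have variance 1. It says that the correlation $\rho_{ZY}$ is the sum, over the unblocked paths between $Z$ and $Y$, of the products of their edge parameters.

Let $\lambda_1,\dots,\lambda_k$ be the parameters of $Inc(Y)$, and let $Z_1,\dots,Z_k$ be distinct variables other than $Y$. Grouping paths by their last edge gives

$$\rho_{Z_iY}=a_{i0}+\sum_{j=1}^k a_{ij}\lambda_j,\qquad i=1,\dots,k, \tag{2}$$

where $a_{i0}$ collects the paths whose last edge is not in $Inc(Y)$. The next two notions come from [3].

**Definition 2 (Auxiliary Set)** *$\{Z_1,\dots,Z_k\}$ is an auxiliary set for $Y$ if the determinant of $A=[a_{ij}]_{i,j=1}^k$ is a nonzero polynomial in the edge parameters.*

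**Definition 3 (G Criterion)** *$\{Z_1,\dots,Z_k\}$ satisfies the G criterion for $Y$ if there are witnessing paths $p_1,\dots,p_k$ with the following properties.*

*(i) Each $p_i$ is an unblocked path from $Z_i$ to $Y$ whose last edge is in $Inc(Y)$.*

*(ii) Whenever two of the paths share a variable $U\ne Y$, they can be labelled $p_i$ and $p_j$ so that $p_i[Z_i..U]$ and $p_j[U..Y]$ both point to $U$.*

Theorem 1 of [3] says that these notions are equivalent. We treat each directly and do not need the equivalence.

## 3 Analysis of Identification

### 3.1 The Dependence Graph

**Definition 4 (Dependence Graph)** *A variable $Z\neq Y$ is tied to $Y$ if it is a descendant of $Y$, a descendant of a sibling of $Y$, or a later sibling of $Y$. Given a set $R_Y$ for each variable $Y$, the dependence graph of these sets has an arc $Z\Rightarrow Y$ whenever $Z\in R_Y$ is tied to $Y$.*

This expresses the two cases listed in [3, Section 3.3]: either $Z$ descends from $Y$, or there is a path $Z\leftarrow\cdots\leftarrow\cdot\leftrightarrow Y$. As in the appendix of [3], a path consisting of a single edge of $Inc(Y)$ does not count.

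Theorem 3 of [3] applies this definition to the auxiliary sets themselves. To see that this is not enough, consider the model

$$X=e_X,\qquad Y=aX+e_Y,\qquad W=bX+e_W,\qquad Z=cW+e_Z,$$

whose only bidirected edges are $X\leftrightarrow Y$ and $X\leftrightarrow W$, with parameters $\alpha$ and $\beta$. The set $Inc(X)$ is empty, and the other variables have the following auxiliary sets.

| Variable | Set | Equations (2) | $\det A$ |
|---|---|---|---|
| $Y$ | $\{X,Z\}$ | $\rho_{XY}=a+\alpha,\quad \rho_{ZY}=c(b+\beta)\,a+cb\,\alpha$ | $-c\beta$ |
| $W$ | $\{X,Y\}$ | $\rho_{XW}=b+\beta,\quad \rho_{YW}=(a+\alpha)\,b+a\,\beta$ | $-\alpha$ |
| $Z$ | $\{W\}$ | $\rho_{WZ}=c$ | $1$ |

The dependence graph of these sets is $Z\Rightarrow Y\Rightarrow W$, which is acyclic. Counting the single edges $X\leftrightarrow Y$ and $X\leftrightarrow W$ would only add arcs out of $X$, and would create no cycle.

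Yet the model is not identified. Let $v=\psi_{XX}$. For any $t\ne0$, change $a$ and $b$ so that the error terms become

$$e'_Y=e_Y+(t-1)\frac{\alpha}{v}X,\qquad e'_W=e_W+(t^{-1}-1)\frac{\beta}{v}X.$$

Both are uncorrelated with $e_Z$, and

$$Cov(e'_Y,e'_W)=\frac{\alpha\beta}{v}\Big[(t-1)+(t^{-1}-1)+(t-1)(t^{-1}-1)\Big]=0.$$

All restrictions of the model therefore still hold. Whenever $\alpha\neq0$, we obtain infinitely many parameterizations with the same covariance matrix.

The reason is that $Z$ is only a noisy copy of $W$. The equation for $\rho_{ZY}$ involves the parameters of $Inc(W)$, but the arc $W\Rightarrow Y$ was not drawn. The dependence graph must look behind the members of an auxiliary set. There is a natural way to do so for each of Definitions 2 and 3.

- The *closure* of an auxiliary set for $Y$ consists of its members and their ancestors in the diagram with $Y$ deleted.
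- The *root* of a witnessing path $p_i$ is the variable $T_i$ that ends its longest initial part of the form $Z_i\leftarrow\cdots\leftarrow T_i$. Possibly $T_i=Z_i$.

In the example, $W$ lies in the closure of $\{X,Z\}$. It is also the root of the witnessing path $Z\leftarrow W\leftrightarrow X\to Y$. Either device restores the missing arc.

### 3.2 Test Sets

We need only one consequence of Definition 4.

**Lemma 1** *If $T\neq Y$ is not tied to $Y$, then every parent of $T$ is uncorrelated with $e_Y$, under every parameterization.*

Indeed, by (1) a parent of $T$ is a combination of errors of ancestors of $T$, and none of these ancestors is $Y$ or a sibling of $Y$.

The next definition generalizes the condition $Cov(e_T,X)\neq0$ of the introduction.

**Definition 5 (Test Set)** *A set $R$ with $S(Y)\subseteq R$ and $Y\notin R$ is a test set for $Y$ if the matrix*

$$K=\big[\,Cov(e_T,X)\,\big]_{T\in R\setminus S(Y),\;X\in Pa(Y)}$$

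*has linearly independent columns for some parameterization.*

The minors of $K$ are polynomials in the parameters, so its columns are then independent for almost every parameterization. Both devices of Section 3.1 produce test sets (see Appendix A for the proofs).

**Lemma 2** *The roots of paths witnessing the G criterion for $Y$ form a test set for $Y$.*

**Lemma 3** *The closure of an auxiliary set for $Y$ is a test set for $Y$.*

### 3.3 Model Identification Using Test Sets

We can now state the main result, which is also proved in Appendix A.

**Theorem 1** *For each variable $Y$, let $R_Y$ be the set of roots of paths witnessing the G criterion for $Y$, or the closure of an auxiliary set for $Y$. If the dependence graph of the sets $R_Y$ is acyclic, then the model is identified. Moreover, the parameters are given almost everywhere by rational functions of $\Sigma$.*

Passing to the closure adds arcs only for parameters that really occur in (2). Suppose that $W$ is in the closure and is tied to $Y$. Then $W$ lies on a path $Z_i\leftarrow\cdots\leftarrow Y$ or $Z_i\leftarrow\cdots\leftrightarrow Y$, and the edge that follows $W$ on this path belongs to $Inc(W)$. Its parameter appears in $a_{i0}$ or in the coefficient of a bidirected edge. Thus Theorem 1 applies whenever the systems (2) can be ordered so that these terms contain only parameters of earlier systems.

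In two cases the original sets can be used without change.

**Corollary 1** *The conclusions of Theorem 1 hold under either of the following conditions.*

*(a) Each $Y$ has an auxiliary set, or a set satisfying the G criterion, whose members all have smaller depth than $Y$.*

*(b) Each $Y$ has a set satisfying the G criterion in which every member tied to $Y$ is the root of its own path, and the dependence graph of these sets is acyclic.*

In case (a), roots and ancestors also have smaller depth than $Y$, so depth increases along every arc. In case (b), if a root $T_i$ is tied to $Y$, then so is $Z_i$, which equals $T_i$ or descends from it. Hence $T_i=Z_i$, and passing to the roots creates no new arc.

Part (a) is Theorem 2 of [3]. Parts (a) and (b) are conditions (C1) and (C2) of [6, Theorem 4], with siblings treated as explained below.

## 4 Discussion

The treatment of siblings in Definition 4 matters. Take variables $X,Y,W$, in this order, with the edge $X\to Y$ and all three bidirected edges. Since $\Psi$ is unrestricted, every value of $c_{YX}$ fits the data. The G criterion is witnessed for $Y$ by $X\leftrightarrow Y$ and $W\leftrightarrow X\to Y$, and for $W$ by $X\leftrightarrow W$ and $Y\leftrightarrow W$.

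The only arcs are $W\Rightarrow Y$ and $Y\Rightarrow W$, so neither can be omitted. The first comes from a later sibling. The second comes from an earlier sibling that descends from another sibling. The set $\mathrm{htr}(v)$ of [6] excludes all siblings of $v$, so in their condition (C2) it must be read as including siblings of this second kind, as the cases in [3] do.

Our contribution is the proof and the counterexample. We do not claim to identify models beyond the reach of the half-trek criterion. In fact the argument also proves that criterion for recursive models. Its hypothesis supplies distinct non-siblings $T_i$ and disjoint chains $q_i$ directly, so Step 1 in the proof of Lemma 2 and Case 2 in the proof of Theorem 1 drop out.

## References

[1] K. A. Bollen. *Structural Equations with Latent Variables*. Wiley, 1989.

[2] C. Brito. *Graphical Methods for Identification in Structural Equation Models*. PhD thesis, UCLA, 2004.

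[3] C. Brito and J. Pearl. Graphical condition for identification in recursive SEM. In *Proc. UAI*, pages 47–54, 2006. arXiv:1206.6821.

[4] B. Chen, J. Pearl and E. Bareinboim. Incorporating knowledge into structural equation models using auxiliary variables. In *Proc. IJCAI*, pages 3577–3583, 2016.

[5] F. M. Fisher. *The Identification Problem in Econometrics*. McGraw-Hill, 1966.

[6] R. Foygel, J. Draisma and M. Drton. Half-trek criterion for generic identifiability of linear structural equation models. *Annals of Statistics*, 40(3):1682–1713, 2012.

[7] J. A. Hausman and W. E. Taylor. Identification in linear simultaneous equations models with covariance restrictions: an instrumental variables interpretation. *Econometrica*, 51:1527–1549, 1983.

[8] L. Mareis, N. Sturma and M. Drton. Semiparametric inference for half-trek estimators in linear structural equation models. arXiv:2606.26931, 2026.

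[9] L. Weihs et al. Determinantal generalizations of instrumental variables. *Journal of Causal Inference*, 6(1), 2018.

[10] S. Wright. The method of path coefficients. *Annals of Mathematical Statistics*, 5:161–215, 1934.

## Appendix A

**Proof of Lemma 2:**

*Step 1: reading the criterion.* The path $p_i$ is unblocked and points to $Y$. So its root $T_i$ differs from $Y$, and $p_i[T_i..Y]$ has one of the forms

$$T_i\leftrightarrow Y,\qquad T_i=U_i\to\cdots\to X_i\to Y,\qquad T_i\leftrightarrow U_i\to\cdots\to X_i\to Y.$$

In the last two forms, let $q_i$ be the chain from $U_i$ to $X_i$, which may be a single variable.

The part $p_i[Z_i..T_i]$ does not point to $T_i$, so by (ii) the roots are distinct. For $U$ on $q_i$, the part $p_i[U..Y]$ does not point to $U$, so by (ii) the chains are disjoint. Consequently the $k$ paths have distinct last edges, and they use each edge of $Inc(Y)$ once.

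The roots of the paths of the first form are therefore exactly the members of $S(Y)$. Number the other paths $1,\dots,m$, so that $Pa(Y)=\{X_1,\dots,X_m\}$. It remains to show that $K=[Cov(e_{T_i},X_j)]_{i,j=1}^m$ is nonsingular for some parameterization.

*Step 2: removing the chains.* Give the coefficient $s$ to every edge of the chains $q_j$, and 0 to every other directed edge. Let $\ell_j$ be the length of $q_j$. As the chains are disjoint, (1) becomes

$$X_j=s^{\ell_j}e_{U_j}+(\text{terms of lower degree in } s).$$

Hence the coefficient of $s^{\ell_1+\cdots+\ell_m}$ in $\det K$ is $\det[\psi_{T_iU_j}]$.

*Step 3: a minor of $\Psi$.* The $T_i$ are distinct, the $U_i$ are distinct, and each $\psi_{T_iU_i}$ is a parameter of the model. We show by induction on $m$ that these facts make $\det[\psi_{T_iU_j}]$ a nonzero polynomial.

If $\{T_1,\dots,T_m\}=\{U_1,\dots,U_m\}$, which includes the case $m=0$, then $\Psi=I$ gives the value $\pm1$. Otherwise some $T_i$ is not among the $U_j$. The parameter $\psi_{T_iU_i}$ then occurs in just one entry, because its symmetric copy would need a column indexed by $T_i$. Its coefficient in the determinant is the minor with row $i$ and column $i$ removed, which is nonzero by induction. □

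**Proof of Lemma 3:**

Let $R$ be the closure. We work in the model $M^-$ obtained by deleting $Y$ and its edges. Choose small edge parameters with $\det A\ne0$. Then choose the error variances, one after another, so that all variables of $M^-$ have variance 1. For a variable $T$ of $M^-$, let $\boldsymbol\tau_T$ be the column $(\tau_{Z_iT})_{i=1}^k$, computed in $M^-$. It vanishes unless $T\in R$.

An unblocked path from $Z_i$ that ends with $V\leftrightarrow Y$ consists of this edge and a chain in $M^-$ from $V$ to $Z_i$. So, for $V\in S(Y)$, the column of $A$ for this edge is $\boldsymbol\tau_V$. It is nonzero, which gives $S(Y)\subseteq R$.

An unblocked path from $Z_i$ that ends with $X\to Y$ consists of this edge and any unblocked path in $M^-$ from $Z_i$ to $X$. By Wright's rule and (1), the column of $A$ for this edge is

$$\big(Cov(Z_i,X)\big)_{i=1}^k=\sum_{T\in R}Cov(e_T,X)\,\boldsymbol\tau_T.$$

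A linear dependence among the columns of $K$ would thus put a nontrivial combination of these columns of $A$ in the span of its other columns $\boldsymbol\tau_V$, $V\in S(Y)$. This contradicts $\det A\neq0$.

Finally, $Cov(e_T,X)=\sum_W\tau_{XW}\psi_{TW}$ has the same value in $M$ as in $M^-$, because no chain ending at a parent of $Y$ meets $Y$. □

**Proof of Theorem 1:**

By Lemmas 2 and 3, every $R_Y$ is a test set. So for almost every $\pi$, all the matrices $K$ have independent columns. Fix such a $\pi$, and let $\Sigma(\pi')=\Sigma(\pi)$. The two parameterizations define the same form $Cov$.

Let $e'_Y=Y-\sum_Xc'_{YX}X$ and $D_Y=e'_Y-e_Y$. Then $D_Y$ is a combination of the parents of $Y$, and bilinearity gives

$$Cov(e_T,D_Y)+Cov(D_T,e'_Y)=\psi'_{TY}-\psi_{TY}. \tag{3}$$

We prove that $D_Y=0$ by induction along the dependence graph. Since $K$ has independent columns, it suffices to show that $Cov(e_T,D_Y)=0$ for each $T\in R_Y\setminus S(Y)$.

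*Case 1: $T$ is not a sibling of $Y$.* The right side of (3) is zero. If $T$ is tied to $Y$, then $D_T=0$ by induction. If it is not, then $Cov(D_T,e'_Y)=0$ by Lemma 1 applied to $\pi'$. Either way, (3) gives $Cov(e_T,D_Y)=0$.

*Case 2: $T$ is a later sibling of $Y$.* Then $T\Rightarrow Y$ is an arc, and $Y\in S(T)\subseteq R_T$. The dependence graph is acyclic, so $Y$ is not tied to $T$. By Lemma 1, $e_T$ is uncorrelated with every parent of $Y$, and hence with $D_Y$.

Thus $C'=C$, and $\Psi'=(I-C)\Sigma(I-C)^T=\Psi$. The model is identified.

For the rational formulas, put $r=Y-\sum_{X\in Pa(Y)}x_XX$ with unknown $x$. For each $T$ in Case 1, impose the following equations.

- If $T$ is tied to $Y$, require $Cov(e_T,r)=0$.
- Otherwise, require $r$ to be uncorrelated with $T$ and with the parents of $T$.

These equations are linear in $x$, and by induction along the dependence graph their coefficients are rational in $\Sigma$. By Lemma 1 and $\psi_{TY}=0$, they hold for $r=e_Y$. For any solution, $r-e_Y$ is uncorrelated with $e_T$ in both Case 1 and Case 2, so $r=e_Y$. The solution is therefore unique, and Cramer's rule on a nonsingular square subsystem expresses it rationally in $\Sigma$. The same then holds for $\Psi=(I-C)\Sigma(I-C)^T$. □
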